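# A Converse of the Majorant Principle and an Order Barrier for Deformed Newton Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convergence theorem of Newton-Kantorovich and Smale uniform type asserts that an iteration converges, in every Banach space and for every majorizing function, whenever that function has a zero. Such theorems are proved by majorizing the iteration by its scalar counterpart. We show that this majorization is also necessary, for every irredundant iteration of order at least two that is built by linear algebra from the derivatives covered by the hypothesis. Two consequences follow. If the generalized Lipschitz condition is imposed on the derivative of order $k-1$, a uniformly convergent iteration of this kind with $\nu$ function values per step has order at most $k^\nu$, and this bound is attained. For a family containing the quadrature, Chebyshev-Halley and Jarratt methods, we obtain necessary and sufficient conditions for uniform convergence. It holds for the midpoint method exactly when $k\ge3$, and for Jarratt's method exactly when $k\ge4$. Three examples are given.

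## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $\Omega\subset X$ be open and convex, and consider the equation

$$F(x)=0,\qquad F:\Omega\to Y. \tag{1}$$

Kantorovich [1] and Smale [2] gave conditions on a starting point $x_0$ under which Newton's method converges to a solution of (1). Wang [3] united the two theories. If $F'$ satisfies a Lipschitz condition with a nondecreasing average $L$, then Newton's method converges whenever

$$g(t)=\eta-t+\int_0^t(t-u)L(u)\,du,\qquad \eta\ge\|F'(x_0)^{-1}F(x_0)\|,$$

has a positive zero. This criterion cannot be relaxed, since otherwise the equation $g(t)=0$ is itself a counterexample.

The same criterion has been established for a number of faster methods, under conditions on higher derivatives and for particular or general $L$. These include the Chebyshev-Halley methods [4–6] and the Euler family [7]. Lin, Zhao, Šmarda, Khan and Wu [8], extending [9], treated the midpoint method of Frontini and Sormani [10],

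$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-F'\Big(\frac{x_n+y_n}{2}\Big)^{-1}F(x_n). \tag{2}$$

Their hypothesis is a generalized Lipschitz condition on $F''$, although (2) uses only $F'$. Their proof follows the majorant principle. If $t_n$ is produced by the same method applied to $g$ from $t_0=0$, and $r$ is the smallest positive zero of $g$, then

$$\|x_n-x_0\|\le t_n,\qquad \|x_n-x^*\|\le r-t_n. \tag{3}$$

These results are sufficient conditions, found method by method. They do not tell us which methods have a uniform theorem, or whether the stronger hypotheses are only an artifact of the proofs. A method that violates (3) might still converge.

We prove that, for a broad class of methods, **a uniform convergence theorem forces the estimate (3)** (Theorem 7). A single violation of (3), however small, can be turned into a problem that satisfies the criterion strictly and on which the method does not converge to the solution located by the criterion. We know of no earlier converse of this kind.

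The converse yields a sharp order barrier (Theorem 9). Under Wang's hypothesis on $F'$, no uniformly convergent method of the class has a higher order per value of $F$ than Newton's method. Under the hypothesis of [8], the order three of (2) is the highest possible with one value of $F$. This barrier differs from the Kung-Traub bound [11], recently proved by Colbrook [12], because derivative evaluations are not counted. Without the requirement of uniform convergence, one value of $F$ allows any order: apply an explicit Runge-Kutta method to $\dot x=-F'(x)^{-1}F(x_n)$.

We also classify the uniformly convergent members of a family that combines quadrature rules [10] with weight functions [13, 14] (Theorem 10).

The negative results concern theorems that hold for all majorizing functions. They do not exclude convergence for one particular $L$, or under a more restrictive criterion.

## 2. Main Results

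Fix an integer $k\ge2$. A *majorant of level $k$* is a function $g\in C^k[0,R)$, $0<R\le\infty$, such that

$$g(0)=\eta>0,\qquad g'(0)=-1,\qquad g^{(j)}(0)\ge0\quad(2\le j\le k),$$

$g^{(k)}$ is nondecreasing, and $g$ has a zero. Its smallest zero is denoted by $r$. By convexity, $g'<0$ on $[0,r)$. When negative arguments are needed, $g^{(k)}$ is extended as an even function.

A *problem of level $k$* consists of such a majorant, a map $F\in C^{k-1}(\Omega,Y)$ and a point $x_0$ with $\overline{S(x_0,r)}\subset\Omega$, where $S$ denotes an open ball. We require that $\Gamma=F'(x_0)^{-1}$ exists, that

$$\|\Gamma F(x_0)\|\le\eta,\qquad \|\Gamma F^{(j)}(x_0)\|\le g^{(j)}(0)\quad(2\le j<k),$$

and that

$$\|\Gamma(F^{(k-1)}(y)-F^{(k-1)}(x))\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}g^{(k)}(u)\,du \tag{4}$$

whenever $\|x-x_0\|+\|y-x\|\le r$. Level 2 is the setting of [3], and level 3 is that of [8].

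The problem is *strict* if $R=\infty$, $g^{(j)}(0)>0$ for $2\le j\le k$, $g'(r)<0$, and (4) holds for all $x,y\in\Omega$. It is *globally Lipschitz* if $\Omega=X$, $R=\infty$, $g^{(k)}$ is constant, and (4) holds for all $x,y$.

A *scheme* is a fixed finite list of instructions that computes $\Phi_F(x)$ from $x$. It evaluates some of the quantities $F'(x)^{-1}F^{(j)}(z_i)$, $0\le j<k$, at points $z_0=x,z_1,\dots,z_m$, and forms vectors and operators by the following rules.

- The quantities with $j=0$ are vectors. For $j\ge1$, inserting $j-1$ vectors gives an operator. The identity is an operator.
- Vectors, or operators, may be combined linearly with fixed real coefficients. Operators may be multiplied, inverted, and applied to vectors.
- Each $z_i-x$, and finally $\Phi_F(x)-x$, is a vector formed from earlier evaluations.

We assume that the step is defined for invertible affine maps $F$. Multistep methods are included. Methods with memory, divided differences or norm-dependent safeguards are not.

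A scheme has *order at least $p$* if $\Phi_f(t)=O(t^p)$ for every real polynomial $f$ with a simple zero at $0$. It is *irredundant* if this holds for some integer $p\ge2$ and, for at least one such $f$, the rational functions $z_0(t),\dots,z_m(t)$ are distinct and none is $O(t^p)$. This excludes schemes that, on every scalar polynomial, repeat an evaluation point or evaluate at a point that already has the full order.

A scheme is *uniformly convergent at level $k$* if, for every problem of level $k$, the sequence $x_{n+1}=\Phi_F(x_n)$ is well defined and converges to the solution $x^*$ in $\overline{S(x_0,r)}$. This solution exists and is unique by Lemma 1.

Three properties follow by induction over the instructions.

**(S1)** A scheme commutes with translations and is unchanged when $F$ is multiplied on the left by an invertible operator. We may therefore normalize:

$$x_0=0,\qquad F(x)=x-G(x),\qquad G'(0)=0,\qquad \varphi(t)=g(t)+t.$$

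We specify normalized problems by giving $G$.

**(S2)** At a zero with invertible derivative, all vectors vanish and all operators take the same values as for affine maps. The step is therefore defined and continuous nearby. For smooth $F$ and $d=-F'(x)^{-1}F(x)$, a scheme of order at least two satisfies

$$z_i=x+\theta_i d+O(\|d\|^2),\qquad \Phi_F(x)=x+d+O(\|d\|^2).$$

The numbers $\theta_i$ depend only on the scheme. The remainders are controlled by $\|F'(x)^{-1}\|$ and local bounds on the derivatives.

**(S3)** For a system $(F_1(v,x),F_2(x))$ with $v\in\mathbb R^l$, all operators are block triangular. The $x$-components of the iterates and evaluation points are those for $F_2$.

Direct sums carry the maximum norm. We write $[G](x)$ for the limit of the Lipschitz constants of $G^{(k-1)}$ on balls shrinking to $x$, so that $[G](x)=\|G^{(k)}(x)\|$ for smooth $G$. Condition (4) gives

$$[G](x)\le g^{(k)}(\|x\|) \tag{5}$$

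for $\|x\|<r$. Conversely, if $R=\infty$ and (5) holds on $\Omega$, then integration along segments gives (4) on $\Omega$.

We begin with two lemmas from the classical theory.

**Lemma 1.** *For a normalized problem, let $\|x\|\le t$, $\|v\|\le\delta$ and $t+\delta\le r$. Then, for $0\le j<k$,*

$$\|G^{(j)}(x)\|\le\varphi^{(j)}(t),\qquad \|G^{(j)}(x+v)-G^{(j)}(x)\|\le\varphi^{(j)}(t+\delta)-\varphi^{(j)}(t). \tag{6}$$

*There is exactly one solution $x^*$ in $\overline{S(0,r)}$, and the Picard iterates satisfy $\|x^*-G^l(0)\|\le r-\varphi^l(0)\to0$.*

*Proof.* The second inequality for $j=k-1$ follows from (4) and the monotonicity of $g^{(k)}$. The second inequality for $j$ implies the first for $j$, and integration then gives the second for $j-1$.

The numbers $\varphi^l(0)$ increase to $r$. By (6), their increments bound those of $G^l(0)$, so $G^l(0)$ converges to a solution in the ball. By (6) and induction, every solution $z$ in the ball satisfies $\|z-G^l(0)\|\le r-\varphi^l(0)$. □

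**Lemma 2.** *Suppose that, for every problem of level $k$, the first step of a scheme is defined, and either $x_1=x^*$ with $F'(x_1)$ invertible, or there is $t\in[\eta,r)$ such that*

$$\|x_1-x_0\|\le t,\qquad \|F'(x_1)^{-1}F(x_1)\|\le -g(t)/g'(t). \tag{7}$$

*Then the scheme is uniformly convergent at level $k$.*

*Proof.* In the first case the sequence becomes stationary. In the second case, (6) gives $\|(I-G'(x_1))^{-1}\|\le1/|g'(t)|$. It also shows that $F$, the point $x_1$ and the majorant $g(t+\cdot)/|g'(t)|$ form a problem of level $k$ with the same solution.

Repeat the argument. Unless the sequence becomes stationary, we obtain numbers $s_n<r$ with $\|x_n-x^*\|\le r-s_n$ and $s_{n+1}-s_n\ge g(s_n)/|g'(s_n)|\ge g(s_n)$. Hence $s_n\to r$. □

In Lemmas 3–6 the scheme is irredundant. The plan is as follows. We use a violation of (3) to alter a copy of the scalar equation without moving its root. The altered and unaltered copies then approach that root with errors of very different sizes. Finally we use the slower copy to push the faster one out of the ball.

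For a polynomial $P$ and $j<k$, perform one step from $u$ with $P^{(j)}(z_0)$ replaced by $P^{(j)}(z_0)+\sigma$, using $P$ itself for all other evaluations. Let $D_j(u)$ be the derivative of the result at $\sigma=0$. It is a rational function of $u$.

**Lemma 3.** *There is an index $j<k$ with the following property. For every sufficiently large $N$, a dense set of polynomials $P(u)=u+a_2u^2+\dots+a_Nu^N$ satisfies (a) and (b).*

*(a) At $0$, the function $\Phi_P$ vanishes to a finite order $\varrho\ge p$, and each $z_i$ vanishes to an order less than $p$.*

*(b) For all but countably many $u_0$ for which the sequence $u_{n+1}=\Phi_P(u_n)$ is defined, no evaluation point equals $0$, each $u_n$ occurs only once among all evaluation points, and $\Phi_P'(u_n)D_j(u_n)\ne0$ for all $n$.*

*Proof.* The Taylor coefficients of $z_i$, $\Phi_P$ and $D_j$ at $0$ are polynomials in $a_2,\dots,a_N$. Consider the conditions

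$$z_i\ne O(u^p),\qquad z_i\not\equiv z_0\ \ (i\ge1),\qquad \Phi_P\not\equiv0,\qquad D_j\not\equiv0.$$

Each holds on an open dense set once it holds for one polynomial of degree at most $N$. Irredundancy supplies a polynomial for the first two. For the third take $P=u+u^2$, since then $\Phi_P(-1)=-1$.

For the fourth, regard the values $y_{il}=P^{(l)}(z_i)$, $l\le k$, as indeterminates. Write $z_i=u+R_i(y)$ and $\Phi=u+R_{m+1}(y)$. For $1\le i\le m+1$, the rational function $R_i$ involves only the $y_{i'l}$ with $i'<i$ and $l<k$. It is nonzero by irredundancy and vanishes on the data at a simple zero, so it is nonconstant.

By the chain rule, differentiation in $\sigma$ is the derivation given by

$$\mathcal D_jy_{0l}=\delta_{jl},\qquad \mathcal D_jy_{il}=y_{i,l+1}\,\mathcal D_jR_i\quad(i\ge1).$$

Put $\mathcal D=(\mathcal D_0,\dots,\mathcal D_{k-1})$. Note that $\mathcal DR_i$ involves only variables whose first index is less than $i$.

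We claim that $\mathcal DR\neq0$ for every nonconstant rational function $R$ of the $y_{il}$ with $l<k$. Use induction on the largest first index $i$ occurring in $R$. If $i=0$, then $\mathcal DR$ is the gradient of $R$. If $i\ge1$, let $l$ be the largest index for which $y_{il}$ occurs. Then $\mathcal DR$ is affine in $y_{i,l+1}$, with coefficient $(\partial R/\partial y_{il})\mathcal DR_i$. This is nonzero by induction, and the claim follows. In particular, $\mathcal D_jR_{m+1}\ne0$ for some $j$.

Take $f$ from the definition of irredundancy, with $f'(0)=1$, and a small $u$ for which its evaluation points are distinct and nonzero. Choose $y$ close to the data of $f$ with $\mathcal D_jR_{m+1}(y)\ne0$. Hermite interpolation gives a polynomial with $P(0)=0$, $P'(0)=1$ and $P^{(l)}(u+R_i(y))=y_{il}$, where $R_0=0$. For this polynomial $D_j(u)\ne0$.

Now let $P$ satisfy all four conditions. Then (a) holds. If $z_i$ has order $q_i$, then $z_i\circ\Phi_P^l$ has order $q_i\varrho^l$, with $1\le q_i<\varrho$. Thus $z_i\circ\Phi_P^l\equiv\Phi_P^n$ forces $l=n$, and then $i=0$. Consequently (b) requires only that countably many nonzero rational functions do not vanish at $u_0$. □

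Call a normalized strict problem *regular* if it has the following properties.

- Its domain contains a ball about $0$ of radius greater than $r$.
- The majorant $g$ is a polynomial, and $0<c\le g^{(k)}(t)\le g^{(k)}(|t|)$ on $\mathbb R$ for a constant $c$.
- The polynomial $P(u)=g(u+r)/g'(r)$ and the point $u_0=-r$ have the properties in Lemma 3.

For a regular problem, $t_n$ is computed from the polynomial $g$ on all of $\mathbb R$.

**Lemma 4.** *Suppose that $x_n$ and $t_n$ are defined and violate (3) for some problem on $X$. Then there is a regular problem on $X$ for which either $x_n$ is undefined or (3) fails at the same index. If the given problem is globally Lipschitz, the new one has domain $X$.*

*Proof.* Let $r_0$ be the smallest zero of the given majorant. Replace $G,\varphi$ by $(1-\varepsilon)G,(1-\varepsilon)\varphi$. The new majorant is negative at $r_0$, so its smallest zero $r_\varepsilon$ is simple and less than $r_0$.

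Each Picard iterate is continuous in $\varepsilon$. The estimate in Lemma 1 therefore shows that $r_\varepsilon\to r_0$ and $x^*_\varepsilon\to x^*$ as $\varepsilon\to0$. The first $n$ steps of the scheme are also continuous in $\varepsilon$. Fix $\varepsilon>0$ for which (3) still fails, and denote the scaled functions by $G,\varphi_\varepsilon$.

Choose $b\in(r_0,R)$ so that $(-b,b)$ contains the scalar evaluation points of these steps. The function $\varphi_\varepsilon^{(k)}(\sqrt v)$ is continuous and nondecreasing on $[0,b^2]$. Hence $\varphi_\varepsilon^{(k)}$ can be approximated on $[-b,b]$, uniformly and strictly from above, by

$$K(t)=c_0+\int_0^{t^2}V(v)^2\,dv+\varepsilon'\,(t+t^{2l-1}+t^{2l}).$$

Here $c_0>0$, $V$ is a polynomial, $l$ is as large as we please, and $\varepsilon'>0$ is chosen last. For small $\varepsilon'$ we have $\inf_{\mathbb R}K>0$, $K'>0$ on $[0,\infty)$, and $K(-t)\le K(t)$ for $t\ge0$. Because of the three terms containing $\varepsilon'$, these properties survive small changes in the coefficients of $K$.

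Let $\varphi$ be a polynomial with $\varphi^{(k)}=K$ and $\varphi'(0)=0$, whose other derivatives of orders $0,\dots,k-1$ at $0$ are slightly larger than those of $\varphi_\varepsilon$. Restrict $G$ to $S(0,r_0)$, or keep the domain $X$ in the globally Lipschitz case. If the approximation is close enough, then by (5) we obtain a strict problem with majorant $g=\varphi-t$, with $r<r_0$ close to $r_\varepsilon$, and with solution $x_\varepsilon^*$. If $x_n$ is still defined, (3) still fails.

All these conditions are open among polynomials $g$ of degree $2l+k$ with $g'(0)=-1$. Write $g(t)=-P(t-r)/P'(-r)$. By Lemma 3, a small change of $P$, and then of $r$, makes the problem regular. □

**Lemma 5.** *Suppose that a regular problem violates (3), and that $w_l=(t_l,x_l)$ is defined for all $l$ and converges to $w^*=(r,x^*)$. Then there is a smooth function $H(t,x)$, equal to $\varphi(t)$ near $0$ and near $w^*$, with the following properties.*

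*(a) The map $(H(t,x),G(x))$ defines a strict problem with majorant $g$.*

*(b) Its iterates $(\tilde t_l,x_l)$ converge to $w^*$, and none of its evaluation points has first coordinate $r$.*

*(c) The ratio $|r-\tilde t_l|/|r-t_l|$ tends to $0$ or to $\infty$.*

*Proof.* Let (3) fail at the index $n$. By the Hahn-Banach theorem there is a functional $\lambda$, $\|\lambda\|<1$, such that $s(t,x)=t+\lambda(x)$ satisfies $s(w_n)<0$ or $s(w_n)>s(w^*)$. These two cases correspond to the two inequalities in (3).

Choose a compact interval $J$ that contains $s(w_n)$ in its interior and is disjoint from $[0,s(w^*)]$. Choose a smooth $f$ that vanishes near $[0,s(w^*)]$, with $0\le f^{(k)}\le1$ everywhere and $f^{(k)}=1$ on $J$.

The scalar evaluation points accumulate only at $r$. By Lemma 3 there is therefore a smooth compactly supported $B_1$ that equals $(t-t_n)^j/j!$ near $t_n$ and vanishes near all other scalar evaluation points. Let $B_2$ be smooth, supported in $J$, and equal to $1$ near $s(w_n)$. Put

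$$B=B_1(t)B_2(s),\qquad H=\varphi(t)-\varepsilon f(s)-\varepsilon\sigma B.$$

The unit ball of $\mathbb R\oplus X$ is the convex hull of the vectors $\pm(1,\xi)$ with $\|\xi\|\le1$, and $1-\|\lambda\|\le s(1,\xi)\le2$. Evaluating the $k$-th derivative on such vectors gives, for $0<\varepsilon\le2^{-k}c$,

$$\|H^{(k)}\|\le g^{(k)}(t)-\varepsilon(1-\|\lambda\|)^kf^{(k)}(s)+\varepsilon|\sigma|\,\|B^{(k)}\|.$$

The derivative $B^{(k)}$ is bounded and vanishes unless $s\in J$. So there is $\sigma_0>0$ such that the right side is at most $g^{(k)}(t)\le g^{(k)}(\|(t,x)\|)$ for $|\sigma|\le\sigma_0$. This proves (a).

By Lemma 3(a) and (S2), we can choose a small open interval $U$ about $r$ and an index $n_1>n$ with $t_{n_1}\in U$, such that the following statements hold.

- The scalar iteration contracts $U$ towards $r$ and maps each component of $U\setminus\{r\}$ into one such component.
- On each component, the derivative of $\log|r-\Phi_g(t)|$ with respect to $\log|r-t|$ is at least $3/2$.
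- For the unperturbed system, a step from $(t,x_l)$ with $t\in U\setminus\{r\}$ and $l\ge n_1$ has all its evaluation points in a neighborhood of $w^*$ on which $f(s)=B=0$. None of them has first coordinate $r$.

Let $T(\varepsilon_1,\varepsilon_2)$ be the first coordinate of the $n_1$-th iterate for the function $\varphi-\varepsilon_1f(s)-\varepsilon_2B$. By (S3), the $X$-components do not depend on the parameters, so $T$ is smooth near $(0,0)$. When $\varepsilon_1=0$, the perturbation affects only the $j$-th derivative at $w_n$. Hence

$$\frac{\partial T}{\partial\varepsilon_2}(0,0)=\frac{D_j(t_n-r)}{|g'(r)|}\prod_{n<l<n_1}\Phi_g'(t_l)\ne0.$$

For at least one $\sigma\in\{0,\sigma_0\}$, the function $T(\varepsilon,\varepsilon\sigma)$ thus has nonzero derivative at $\varepsilon=0$. For small $\varepsilon>0$, the points $\tilde t_{n_1}$ and $t_{n_1}$ are distinct and lie in the same component of $U\setminus\{r\}$.

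From this index on, both sequences follow $\Phi_g$, which gives (b). The logarithm of the ratio in (c) is nonzero, keeps its sign, and is multiplied by at least $3/2$ at each step. This gives (c). □

**Lemma 6.** *Under the hypotheses of Lemma 5, let $\Omega_0$ be the domain of $G$. There is a strict problem with domain $\mathbb R^3\times\Omega_0$ for which the iteration is well defined and converges to a zero outside the closed ball determined by its majorant.*

*Proof.* Label the two functions $\varphi(t)$ and $H(t,x)$ as $H_a,H_b$, and the corresponding first coordinates of the iterates as $a_n,b_n$, so that

$$e_n:=r-a_n\to0,\qquad r-b_n=o(|e_n|).$$

Fix smooth functions $\chi,\zeta$ with $\chi=1$ on $[-\frac12,\frac12]$, $\chi=0$ outside $(-1,1)$, $\zeta=0$ on $(-\infty,2]$, and $\zeta=1$ on $[3,\infty)$. Let $C$ bound the $k$-th derivative of $(u,v)\mapsto u\chi(u)\chi(v)$. Put

$$\mu=-g'(r),\qquad \kappa=\frac{\mu}{2\cdot3^{k+1}C},\qquad \Theta=\{\theta_0,\dots,\theta_m,1\}.$$

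Choose $A>2\max_\Theta|\theta|$, and choose $\delta\in(0,1)$ with $4\delta<\kappa|\theta|/\mu$ for every nonzero $\theta\in\Theta$.

For a large index $n$, write $e=e_n$ and $h=\delta|e|$. Define

$$\hat G(a,b_+,b_-,x)=\big(H_a(a,x),\ H_b(b_+,x)+E,\ H_b(b_-,x)-E,\ G(x)\big),$$

where $E=\kappa(a-a_n)Z$ and

$$Z=\chi\Big(\frac{a-a_n}{h}\Big)\chi\Big(\frac{b_+-r}{h}\Big)+\chi\Big(\frac{a-a_n}{A|e|}\Big)\Big[\zeta\Big(\frac{b_+-r}{h}\Big)+\zeta\Big(\frac{b_--r}{h}\Big)\Big].$$

*The majorant.* The part of $E$ that comes from the first term of $Z$ vanishes at points of norm less than $r-h$. Its $k$-th derivative is bounded by $C\kappa h^{1-k}$. The other part has a bounded $k$-th derivative and vanishes at points of norm less than $r+2h$. So, for a sufficiently large $C'=C'(n)$, the map $\hat G$ satisfies (5) with

$$\hat g(t)=g(t)+C\kappa h^{-k}(t-r+2h)_+^{k+1}+C'(t-r-h)_+^{k+1}.$$

For large $n$ the data at the origin are unchanged, and $\hat g(r+h)=-\mu h/2+O(h^2)<0$. Thus $\hat g$ has a simple smallest zero $\hat r<r+h$. The closed ball of radius $\hat r$ lies in the domain, so the problem is strict.

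*The first $n$ steps.* Let $a$ be the first coordinate of an evaluation point in step $l<n$ of the system with $E=0$. If $l$ exceeds a fixed index, Lemma 3(a) gives

$$|a-r|\ge c'|e_l|^{p-1}\ge c'|e_{n-1}|^{p-1}$$

with a constant $c'>0$, whereas $e=O(|e_{n-1}|^p)$. The finitely many remaining values of $a$ differ from $r$. Hence, for large $n$, all these points satisfy $|a-a_n|>A|e|$, and $E$ vanishes near them. The iteration for $\hat G$ therefore reaches $(a_n,b_n,b_n,x_n)$.

*The remaining steps.* Consider the polynomial system given by

$$G^\flat(a,b_+,b_-)=\big(\varphi(a),\ \varphi(b_+)+\kappa(a-a_n),\ \varphi(b_-)-\kappa(a-a_n)\big).$$

Its derivatives and the inverse of $I-(G^\flat)'$ are bounded near $(r,r,r)$, uniformly in $n$. It has a fixed point

$$v^\flat=(r,\ r+\kappa e/\mu,\ r-\kappa e/\mu)+O(e^2).$$

By (S2), the iteration for $G^\flat$ from $(a_n,b_n,b_n)$ converges to $v^\flat$. Uniformly over all its steps, each evaluation point satisfies

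$$a=a_n+\theta e+o(|e|),\qquad b_\pm=r\pm\theta\kappa e/\mu+o(|e|)$$

for some $\theta\in\Theta$. After the first step, $\theta=1$.

If $\theta=0$, the first term of $Z$ equals $1$ near this point and the second vanishes. If $\theta\ne0$, one of $b_\pm$ exceeds $r+3h$ and the other is below $r-3h$. Then the first term vanishes and the second equals $1$. In both cases $Z=1$ nearby.

The $X$-components of the evaluation points are close to $x^*$, so $H_a$ and $H_b$ reduce to $\varphi$ there. From step $n$ on, the iteration for $\hat G$ therefore coincides with the iteration for $(G^\flat,G)$. It converges to the fixed point $(v^\flat,x^*)$ of $\hat G$, whose norm exceeds $r+3h>\hat r$. □

**Theorem 7** (converse of the majorant principle). *Let an irredundant scheme use derivatives of order less than $k$. Suppose that, for some problem of level $k$ on $X$ and some $n$, the iterates $x_n,t_n$ are defined and violate (3). Then there is a strict problem of level $k$ on $\mathbb R^3\oplus X$ for which the iteration is not well defined or does not converge to the solution in the ball. If the given problem is globally Lipschitz, the new problem is defined on the whole space.*

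*Proof.* Pass to the regular problem of Lemma 4. If the sequence $(t_l,x_l)$ is undefined or does not converge to $(r,x^*)$, take the strict problem $(\varphi(a),\varphi(b_+),\varphi(b_-),G(x))$. Otherwise apply Lemmas 5 and 6. □

**Corollary 8.** *An irredundant scheme is uniformly convergent at level $k$ if and only if, for every problem of level $k$, both sequences are well defined, $t_n\to r$, and (3) holds for all $n$.*

*Proof.* The equation $-g(t)=0$ is itself a problem of level $k$, so uniform convergence gives $t_n\to r$. Theorem 7 gives (3). The reverse implication is immediate. □

**Theorem 9** (order barrier). *An irredundant scheme that is uniformly convergent at level $k$ and uses $\nu$ values of $F$ per step has order at most $k^\nu$, however many values of $F',\dots,F^{(k-1)}$ it uses. The bound is attained for all $k\ge2$ and $\nu\ge1$.*

*Proof.* Let the order be at least $p$, and take $g(t)=\eta-t+t^k/k!$ with $\eta\to0$. The step is jointly analytic in the starting point and the coefficients near a simple zero, so $r-t_1=O(\eta^p)$. By Corollary 8, it suffices to find scalar problems with this majorant for which $|x_1-x^*|\ge c\eta^{k^\nu}$. We use an adversary argument of the kind familiar from [11, 15]. All constants below are independent of $\eta$.

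Let $v_1=0,v_2,\dots,v_\nu$ be the points at which $F$ is evaluated in the first step, and let $v_{\nu+1}=x_1$. Starting from $F_1(x)=x-\eta$, we construct functions $F_l$ whose zero $\xi_l$ is at distance at least $\ell_l=c_l\eta^{k^{l-1}}$ from the corresponding points $v_1,\dots,v_l$.

Given $F_l$, put $\ell=\ell_l$. Each of the intervals $(\xi_l-\ell,\xi_l-\ell/2)$ and $(\xi_l+\ell/2,\xi_l+\ell)$ contains an open subinterval of length $\ell/(2m+4)$ without evaluation points. So, for a small constant $c>0$, there is a smooth function $B$ such that

- $B$ is supported in $(\xi_l-\ell,\xi_l+\ell)$ and equals $c\ell^k$ on $[\xi_l-\ell/2,\xi_l+\ell/2]$;
- $B$ is constant near each evaluation point;
- $|B^{(k)}|\le1/\nu$ and $|B'|\le1/(2\nu)$.

The functions $F_l\pm B$ supply the same data as $F_l$ until $v_{l+1}$ has been determined. At most $\nu$ such modifications are made, so all the functions obtained are problems with majorant $g$, and their first derivatives lie in $[\frac12,\frac32]$.

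The zeros of $F_l\pm B$ lie on opposite sides of $\xi_l$, at distances between $\frac23c\ell^k$ and $2c\ell^k\le\ell/2$. One of them is at distance at least $\frac23c\ell^k$ from all of $v_1,\dots,v_{l+1}$. Take the corresponding function as $F_{l+1}$. The function $F_{\nu+1}$ shows that $p\le k^\nu$.

To attain the bound, we use a variant of the Euler iteration (compare [7]). Put $\Phi_F(x)=x+d_{k-1}$, where

$$d_1=-F'(x)^{-1}F(x),\qquad d_{i+1}=d_1-\sum_{j=2}^{k-1}\frac1{j!}F'(x)^{-1}F^{(j)}(x)d_i^{\,j}.$$

For a scalar polynomial, Taylor's formula shows that $x+d_i$ has order at least $i+1$ for $i\le k-1$. For $f=t+t^k$ we have $\Phi_f(t)=(-t)^k+O(t^{k+1})$. The $\nu$-fold composition of $\Phi$ is therefore irredundant and has order $k^\nu$.

It remains to check Lemma 2 for $\Phi$. If $g$ is affine on $[0,r]$, then $F$ is affine on the ball and $x_1=x^*$. Otherwise $\varphi$ maps $[0,r)$ into itself.

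Let $T$ and $\bar T$ be the Taylor polynomials of degree $k-1$ of $G$ and $\varphi$ at $0$. Then $x_1=T^{k-1}(0)$ and $t_1=\bar T^{k-1}(0)\in[\eta,r)$. As in Lemma 1, the increments of $\bar T^i(0)$ bound those of $T^i(0)$. Hence $\|x_1\|\le t_1$, and Taylor's formula with (6) gives

$$\|F(x_1)\|\le\|G(x_1)-T(x_1)\|+\|T(x_1)-x_1\|\le\big(\varphi(t_1)-\bar T(t_1)\big)+\big(\bar T(t_1)-t_1\big)=g(t_1).$$

Since $\|F'(x_1)^{-1}\|\le1/|g'(t_1)|$, this proves (7). □

We now turn to a family that contains (2). Let

$$Q[\omega]=\sum_iw_i\,\omega^{(j_i)}(\tau_i),\qquad w_i\in\mathbb R,\quad 0\le\tau_i\le1,\quad 0\le j_i\le k-2,$$

be a finite quadrature rule with $Q[1]=1$ and $Q[\tau]=\frac12$. Let $W(z)=\sum_{j\ge0}c_jz^j$ be a real rational function, written in lowest terms, with $c_0=1$ and $c_1=\frac12$. Define

$$\begin{aligned}d&=-F'(x)^{-1}F(x),\\ M&=2\big(I-F'(x)^{-1}Q[F'(x+\tau d)]\big),\\ \Phi_F(x)&=x+W(M)d.\end{aligned} \tag{8}$$

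For $W(z)=(1-z/2)^{-1}$ these are the quadrature methods of [10]. For $Q[\omega]=\omega(0)+\frac12\omega'(0)$ they are the weight function methods of [13, 14].

**Theorem 10.** *The method (8) is uniformly convergent at level $k$ if and only if*

*(i) $0\le c_j\le\frac12$ for all $j\ge2$, and*

*(ii) $0\le Q[\omega]\le\int_0^1\omega(\tau)\,d\tau$ for $\omega=\tau^j$, $2\le j\le k-2$, and for $\omega=(\tau-u)_+^{k-2}$, where $u\in(0,1)$ is not a node.*

*If (i) and (ii) hold, then so does (3). Otherwise the method fails on a strict problem defined on the whole of a finite-dimensional space.*

Here $(\tau-u)_+^0$ is the indicator function of $\tau>u$.

*Proof.* For a scalar polynomial, $M=ff''/f'^2+O(t^2)$, so (8) agrees with Chebyshev's method up to $O(t^3)$. For $f=t+t^2$, distinct nodes give distinct evaluation points, of order one or two. Thus the scheme is irredundant with $p=3$.

*Necessity.* By Theorem 7, it suffices to derive (i) and (ii) from the validity of (3), with $n=1$, for finite-dimensional globally Lipschitz problems.

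First take coordinates $\xi_0,\dots,\xi_J,\xi_*$ with the $\ell^1$ norm, and let $\Sigma(\xi)$ be their sum. Define

$$G_0=\eta,\quad G_1=\tfrac12\xi_0^2,\quad G_{j+1}=\xi_0\xi_j\ \ (1\le j<J),\quad G_*=\tfrac12\Sigma(\xi)^2-\sum_{j=1}^JG_j.$$

The bilinear map $G''$ sends each pair of basis vectors to a basis vector, so it has norm $1$. For small $\eta$, this is a problem with majorant $g=\eta-t+t^2/2$.

Since $\Sigma\circ G=\varphi\circ\Sigma$, we have $\Sigma(x_1)=t_1$ and $\Sigma(x^*)=r$. So (3) forces all coordinates of $x_1$ and $x^*-x_1$ to be nonnegative. For $1\le j\le J$, the $j$-th coordinates of $x_1$ and $x^*$ are $c_j\eta^{j+1}$ and $\frac12\eta^{j+1}$. As $J$ is arbitrary, (i) follows.

Next take scalar problems $G=1+\varepsilon B$ with $\varphi=1+\varepsilon b$, where $B,b$ and their first derivatives vanish at $0$. Then

$$x_1=1+\varepsilon Q[B']+O(\varepsilon^2),\qquad x^*=1+\varepsilon\int_0^1B'+O(\varepsilon^2), \tag{9}$$

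and the same formulas with $b$ give $t_1$ and $r$. Letting $\varepsilon\to0$ in (3), we find that $\omega=b'-B'$ satisfies $0\le Q[\omega]\le\int_0^1\omega$.

The choice $B=0$, $b=t^{j+1}$ gives the monomials in (ii). For the remaining functions, let $\rho$ be smooth and supported in $(0,1)$, with $0\le\rho\le1$. Take $b=t^k/k!$, and let $B$ agree with $b$ near $0$ and satisfy $B^{(k)}=1-\rho$. Then

$$\omega(\tau)=\frac1{(k-2)!}\int_0^1(\tau-u)_+^{k-2}\rho(u)\,du.$$

Concentrating $\rho$ near a point that is not a node completes the proof of (ii).

*Sufficiency.* Introduce the Peano kernel

$$\mathcal K_k(u)=\frac{(1-u)^{k-1}}{k-1}-Q[(\tau-u)_+^{k-2}].$$

It is piecewise polynomial of exact degree $k-1$, and

$$\int_0^1\mathcal K_k(u)\,du=\frac1{k-1}\Big(\frac1k-Q[\tau^{k-1}]\Big). \tag{10}$$

So if $Q$ integrates $\tau^{k-1}$ exactly, then $\mathcal K_k$ takes negative values and (ii) fails. In particular, (ii) implies $k\ge3$.

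We verify Lemma 2 for a normalized problem. If $g$ is affine on $[0,r]$, then $x_1=x^*$. Otherwise the Newton iterates for $g$ stay below $r$, because $g''$ is nondecreasing.

For a quantity formed from $G$, let a bar denote the same quantity formed from $\varphi$. Call the quantity *dominated* if its norm is at most its barred value. Thus $d=G(0)$ is dominated, with $\bar d=\eta$.

Taylor's formula gives

$$G'(\tau d)=\sum_{j=1}^{k-2}\frac{\tau^j}{j!}G^{(j+1)}(0)d^j+\frac1{(k-2)!}\int_0^1(\tau-u)_+^{k-2}\,dV(u),$$

where $V(u)=G^{(k-1)}(ud)d^{k-2}$. By (6), the coefficients of the sum and the increments of $V$ are dominated. Consider the three functionals

$$Q[\omega],\qquad \int_0^1\omega-Q[\omega],\qquad \omega(0)+\omega(1)-2Q[\omega].$$

They are nonnegative on $\tau$ and on the functions in (ii). For the third functional this uses $2\int_0^1\omega\le\omega(0)+\omega(1)$, which holds because these functions are convex. Applying the functionals to Taylor's formula shows that

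$$M=2Q[G'(\tau d)],\qquad G(d)-d-\tfrac12Md,\qquad G'(d)-M \tag{11}$$

are dominated. In particular, $0\le\bar M\le\varphi'(\eta)<1$ and $\frac12\bar M\eta\le g(\eta)$.

By (i), $W$ has no pole in $|z|<1$, so the step is defined. Also by (i), the vectors

$$e=x_1-d=\sum_{j\ge1}c_jM^jd,\qquad v=\sum_{j\ge1}\big(\tfrac12-c_j\big)M^jd$$

are dominated. They satisfy $(I-M)(e+v)=\frac12Md$. Hence $\|x_1\|\le t_1$ and

$$\eta\le t_1\le\eta+\frac{\bar M\eta}{2(1-\bar M)}\le\eta-\frac{g(\eta)}{g'(\eta)}<r.$$

Let $d^+=-F'(x_1)^{-1}F(x_1)$. Using $e+v=\frac12Md+M(e+v)$, we obtain

$$\begin{aligned}(I-G'(x_1))(d^+-v)={}&\big[G(d)-d-\tfrac12Md\big]+\big[G(d+e)-G(d)-G'(d)e\big]\\&+\big[G'(d+e)-G'(d)\big]v+\big[G'(d)-M\big](e+v).\end{aligned}$$

By (6) and (11), each of the four terms is dominated. So are $(I-G'(x_1))^{-1}$ and $v$. The same identity holds for the barred quantities, and therefore $\|d^+\|\le-g(t_1)/g'(t_1)$. This is (7). Lemma 2 gives uniform convergence, and Corollary 8 gives (3). □

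**Corollary 11.** *Let $W$ satisfy (i).*

*(a) With the $s$-point Gauss rule, (8) is uniformly convergent at level $k$ if and only if $k\ge2s+1$.*

*(b) With the $s$-point Radau rule having a node at $0$, $s\ge2$, it is uniformly convergent at level $k$ if and only if $k\ge2s$.*

*(c) If $Q$ uses only values of $\omega$ and has a nonzero weight at $1$, it is uniformly convergent at no level.*

*Proof.* The Gauss and Radau rules have positive weights. For $\omega\in C^q$, their error $\int_0^1\omega-Q[\omega]$ equals $C\omega^{(q)}(\xi)$ with $C>0$, where $q=2s$ and $q=2s-1$, respectively [16].

If $k\le q$, then (ii) fails by (10). If $k\ge q+1$, every function in (ii) is nonnegative and is a uniform limit of smooth functions with nonnegative $q$-th derivative. So (ii) holds.

For (c), let $w\ne0$ be the weight at $1$. For $u$ near $1$, condition (ii) would require $0\le w\le(1-u)/(k-1)$, which is impossible. □

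The case $s=1$, $k=3$ of (a) contains the convergence theorem of [8]. The case $s=1$, $k=2$ shows that its hypothesis on $F''$ cannot be replaced by the corresponding hypothesis on $F'$.

## 3. Numerical Examples

**Example 1.** Take Kantorovich's majorant $g(t)=0.095-t+t^2/2$ at level 2, so that $r=0.1$. Let

$$G(v)=0.095-\tfrac12(v-0.0475)_+^2 .$$

The solution is $v^*=\sqrt{1.095}-0.9525$. The midpoint method gives $v_1=0.095$ and $t_1=38/381$. Hence

$$|v_1-v^*|\approx1.08\times10^{-3}>2.63\times10^{-4}>r-t_1,$$

and (3) fails. By Theorem 7, the midpoint method fails on a strict problem of level 2 defined on all of $\mathbb R^4$.

The idea of Lemma 5 is already visible in two dimensions. Adjoin the equation

$$u=0.095+\tfrac12u^2-f\big(\tfrac12(u+v)\big),$$

where $f\in C^1$ vanishes on $(-\infty,0.097]$ and $f''$ is the indicator function of $(0.097,0.0971)$. In the maximum norm the majorant is unchanged, and the solution is $(0.1,v^*)$. The second midpoint step gives $u_2-r\approx9.9\times10^{-9}$. So the iteration leaves the Kantorovich ball, although the Kantorovich parameter is only $0.095$.

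**Example 2.** Jarratt's fourth-order method [17] is (8) with

$$Q[\omega]=\tfrac14\omega(0)+\tfrac34\omega(\tfrac23),\qquad W(z)=\frac{1-z/2}{1-z}.$$

For $0<u<\frac23$ its kernels are

$$\mathcal K_3(u)=\frac{u(2u-1)}4,\qquad \mathcal K_4(u)=\frac{u^2(3-4u)}{12},$$

and both are positive on $[\frac23,1)$.

Take $g=1-t+\varepsilon t^3/6$ and $G=1+\varepsilon B$, where $B'''(t)=\operatorname{sign}(t-\frac12)$ and $B(0)=B'(0)=B''(0)=0$. By (9),

$$x^*-x_1=\varepsilon\int_0^1|\mathcal K_3|+O(\varepsilon^2)=\frac{\varepsilon}{48}+O(\varepsilon^2),\qquad r-t_1=O(\varepsilon^2).$$

By Theorem 7, the convergence theorem of [8] has no analogue for Jarratt's method under the same hypothesis. The uniform theorem does hold at level 4.

An operator analytic on $S(x_0,1/\gamma)$, with Smale's invariant at most $\gamma$ and with $\eta\gamma\le3-2\sqrt2$, defines a problem of every level with $g=\eta-t+\gamma t^2/(1-\gamma t)$. Jarratt's method therefore converges for such operators, with the error estimate (3).

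**Example 3.** Table 1 applies Theorem 10 and Corollary 11 to several standard methods. For the Chebyshev-Halley family, $c_j=\lambda^{j-1}/2$. The usual parameter range $0\le\lambda\le1$ is therefore exactly the range in which a uniform theorem holds.

*Table 1: Levels at which (8) is uniformly convergent.*

| Method | $Q[\omega]$ | $W(z)$ | Levels |
|---|---|---|---|
| Midpoint (2) | $\omega(\frac12)$ | $(1-z/2)^{-1}$ | $k\ge3$ |
| Chebyshev-Halley, $0\le\lambda\le1$ | $\omega(0)+\frac12\omega'(0)$ | $1+\frac{z}{2(1-\lambda z)}$ | $k\ge3$ |
| Chebyshev-Halley, other $\lambda$ | $\omega(0)+\frac12\omega'(0)$ | $1+\frac{z}{2(1-\lambda z)}$ | none |
| Jarratt [17] | two-point Radau | $\frac{1-z/2}{1-z}$ | $k\ge4$ |
| Inverse-free Jarratt [18] | two-point Radau | $1+\frac z2+\frac{z^2}2$ | $k\ge4$ |
| Gauss variant | two-point Gauss | $(1-z/2)^{-1}$ | $k\ge5$ |
| Weerakoon-Fernando [19] | trapezoidal | $(1-z/2)^{-1}$ | none |
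| Simpson variant | Simpson | $(1-z/2)^{-1}$ | none |
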